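# A Separable Smoothing Approach for Nonsmooth Barrier Function Compositions Without Feasibility Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean composition of nonsmooth control barrier functions expresses the field-of-view, line-of-sight, range and collision constraints of a multi-agent system as one function. A theorem of Yang, Manzie and Pu states that a centralized quadratic program built from this composition is safe whenever it is feasible. We give a counterexample, and then prove that a decentralized filter is safe under a weaker feasibility condition. We consider control-affine agents with compact convex input sets and arbitrary locally Lipschitz constraints, on a compact operating region. The condition is a pointwise, non-strict barrier inequality for the exactly active constraints. The filter exchanges no inputs or multipliers, yet near the boundary it reproduces the decay bound of this inequality up to an arbitrarily small loss. If the decay rate satisfies Osgood's condition, strictly safe states remain strictly safe. The closed safe set is also preserved if the inequality is feasible just outside it. For conjunctions of smooth and distance constraints, the condition is necessary for the decay bound, even with centralized open-loop control. For Lipschitz dynamics, twice differentiable geometry and feasibility of the almost-active constraints, we give the filter explicitly.

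## I. Introduction

Marine vehicles that film, track or optically communicate with one another must respect constraints on their relative poses. A target has to lie in a sensor's field of view (FOV) and range, the line of sight (LOS) has to be clear, and the hulls have to stay apart. In a multi-agent system (MAS) these requirements are combined by AND and OR. Several of them are nonsmooth even before they are combined, because they involve distances between polytopes.

Glotfelter, Cortés and Egerstedt [2], [3] treated Boolean compositions of smooth control barrier functions (CBFs) by enforcing all almost-active constraints in a quadratic program (QP). Thirugnanam, Zeng and Sreenath [4] treated the distance between polytopes by duality. Yang, Manzie and Pu [1] joined the two methods. Their Theorem 2 asserts that feasibility of the resulting centralized QP implies safety, and they leave a distributed version as future work. We refer throughout to the arXiv version of [1].

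Other results obtain guarantees by adding regularity. Smooth compositions [5] approximate the safe set. Combinatorial CBFs [6] keep it exact, but use continuously differentiable primitives and strict feasibility. The invariance theorems of [7] assume smooth components and a given locally Lipschitz feedback that satisfies the almost-active inequalities. The distance CBFs of [8], [9] need one strongly or strictly convex body in each pair. Distributed filters either exchange auxiliary variables [10], [11] or split each shared constraint, in which case local feasibility depends on the split [12].

Our objective is to obtain safety from pointwise feasibility, without smoothness, a feasibility margin or a central solver. The contributions are as follows.

- We show that the QP of [1] can be feasible and unsafe, for every choice of its tolerances (Proposition 1).
- For locally Lipschitz constraints and compact convex input sets, we prove that a weaker condition yields a decentralized filter with almost the same decay bound on any compact region. For Osgood rates, the filter is safe on that region (Theorem 1). Proposition 2 shows that the theorem is sharp in three respects.
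- We deduce that if any locally Lipschitz centralized closed loop preserves an intersection of open constraint sets, then so does a decentralized filter on any compact region. The sets need no regularity (Corollary 1).
- For Lipschitz dynamics, $C^2$ geometry and almost-active feasibility, we give an explicit filter that handles exact LOS segments (Theorem 2). Under strict feasibility on a compact safe set, it tolerates fast sampling and modifies the nominal input almost minimally (Theorem 3).

Several ingredients are known. Descending a sum of barriers is the idea of cooperative avoidance control [13]. Comparing a separable greedy law with an unknown centralized input is the backpressure argument [14], [15]. Its closest control counterpart is the saturated flow controller of [16]. Smoothing a generalized-gradient inequality is familiar from control Lyapunov functions [17], and the role of Osgood-type conditions in safety is described in [18]. The main new step is Lemma 4. It smooths the composition, with arbitrarily fine control of its gradient near the boundary, in a form that separates across constraints.

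**Notation:** $\mathbb B$ is the closed unit ball, $\operatorname{co}$ is the convex hull, $s_+=\max\{s,0\}$ and $\|v\|_Q^2=v^\top Qv$. The gradient with respect to the state of agent $i$ is $\nabla_i$. The one-sided directional derivative is $h'(x;v)$.

## II. Preliminaries

### A. Nonsmooth Analysis

Let $\partial h$ be the Clarke gradient of a locally Lipschitz function. We use the following facts from [19, Ch. 2]. The map $\partial h$ is upper semicontinuous, with nonempty compact convex values, and it contains $0$ at a local extremum. The Clarke gradient of a sum lies in the sum of the Clarke gradients. That of a finite minimum or maximum lies in the convex hull of the Clarke gradients of the functions attaining it.

Call $h$ *min-type* if locally $h(x)=\min_{z\in\mathcal Z}\ell(x,z)$, with $\mathcal Z$ compact and $\ell$, $\nabla_x\ell$ continuous. By [20, Thm. 2.1], such a function is locally Lipschitz and

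$$
\partial h(x)=\operatorname{co}\{\nabla_x\ell(x,z):\ell(x,z)=h(x)\},\qquad h'(x;v)=\min_{\zeta\in\partial h(x)}\langle\zeta,v\rangle. \tag{1}
$$

Solutions are understood in the sense of Filippov. They exist locally for measurable, locally bounded right-hand sides, and they are ordinary solutions wherever the right-hand side is continuous in the state [21].

The next approximation is standard; see [22] for finer results.

**Lemma 1.** Let $h$ be locally Lipschitz on an open set $O$, and let $\beta:O\to(0,\infty)$ be continuous. There is $\tilde h\in C^\infty(O)$ with $|\tilde h-h|\le\beta$ and

$$
\nabla\tilde h(x)\in\operatorname{co}\{\zeta\in\partial h(y):y\in O,\ \|y-x\|\le\beta(x)\}+\beta(x)\mathbb B .
$$

*Proof.* Take a locally finite smooth partition of unity $(\chi_k)_{k\ge1}$ with compact supports in $O$. Near $\operatorname{supp}\chi_k$, let $h_k$ be a mollification of $h$. Choose its radius so small that, on this support, the radius is at most $\beta$ and $|h_k-h|\le2^{-k}\beta/(1+\sup\|\nabla\chi_k\|)$. Then $\tilde h=\sum_k\chi_kh_k$ satisfies $|\tilde h-h|\le\beta$ and

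$$
\nabla\tilde h=\sum_k\chi_k\nabla h_k+\sum_k(h_k-h)\nabla\chi_k .
$$

The first sum is an average of gradients of $h$ within distance $\beta(x)$. The second has norm at most $\beta(x)$. ∎

### B. The Composite QP

In [1], $h_g$ is formed by minima and maxima of components $e_j$. A component is either smooth or equal to $d-r$, where $r>0$ and $d(x)$ is the distance between two polytopes $\{p\in\mathbb R^3:A^\iota(x)p\le b^\iota(x)\}$, $\iota=1,2$. The data are $C^1$, the polytopes are bounded with nonempty interior, and the active constraints at each vertex are linearly independent.

Such polytopes are simple, so their vertices are locally $C^1$ functions of $x$. Minimizing over convex combinations of the vertices shows that $d$ is min-type where $d>0$.

For a row vector $\lambda=(\lambda^1,\lambda^2)$, put

$$
\mathcal L(x,\lambda)=-\tfrac14\|\lambda^1A^1\|^2-\lambda^1b^1-\lambda^2b^2,\qquad E(x,\lambda)=\lambda^1A^1+\lambda^2A^2 .
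$$

Then $d^2=\max\{\mathcal L:E=0,\ \lambda\ge0\}$, with a unique maximizer $\lambda^*$ [4].

Write $v=f(x)+g(x)u$. Fix $\epsilon_1,\epsilon_2>0$ and a locally Lipschitz extended class-$\mathcal K$ function $\alpha_0$. The *composite QP* of [1] minimizes $\|u-u_r\|_Q$ over $u\in\mathcal U$, and constrains every component with $|e_j-h_g|\le\epsilon_1$. A smooth component must satisfy $\langle\nabla e_j,v\rangle\ge-\alpha_0(h_g)$. For a distance component, there must be a vector $\dot\lambda$ such that, with derivatives taken at $(x,\lambda^*)$,

$$
\dot{\mathcal L}:=D_x\mathcal L\,v+D_\lambda\mathcal L\,\dot\lambda\ge-\alpha_0(h_g), \tag{2}
$$

$$
D_xE\,v+E(x,\dot\lambda)=0,\qquad \dot\lambda_k\ge0\ \text{ whenever }\lambda_k^*\le\epsilon_2. \tag{3}
$$

**Lemma 2.** Let $d(x)>0$.

(a) If $\dot\lambda$ satisfies (3), then $2d\,\langle\zeta,v\rangle\ge\dot{\mathcal L}$ for all $\zeta\in\partial d(x)$.

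(b) The values of $\dot{\mathcal L}$ attainable under (3) are the same for all $\epsilon_2\ge0$.

*Proof.* (a) This is the weak-duality argument of [4]. For small $t>0$, we have $\lambda_t=\lambda^*+t\dot\lambda\ge0$ and $E(x+tv,\lambda_t)=o(t)$. Let $p,p'$ be closest points at $x+tv$. They are bounded as $t\downarrow0$. Completing the square gives

$$
\begin{aligned}
d(x+tv)^2&\ge\|p-p'\|^2+\lambda_t^1(A^1p-b^1)+\lambda_t^2(A^2p'-b^2)\\
&\ge\mathcal L(x+tv,\lambda_t)+o(t)=d(x)^2+t\dot{\mathcal L}+o(t).
\end{aligned}
$$

Now apply (1).

(b) Every $s\lambda^*$ with $s\ge0$ is dual feasible, so optimality gives $D_\lambda\mathcal L\,\lambda^*=0$. Hence replacing $\dot\lambda$ by $\dot\lambda+s\lambda^*$ changes neither $\dot{\mathcal L}$ nor the equality in (3). If $\dot\lambda$ is admissible for $\epsilon_2=0$, then for large $s$ all entries of the new vector are nonnegative. ∎

## III. Problem Statement

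### A. System and Constraints

Consider $N$ agents with dynamics

$$
\dot x^i=f^i(x,w)+g^i(x^i)u^i,\qquad x^i\in\mathcal D^i,\quad u^i\in\mathcal U^i, \tag{4}
$$

stacked as $\dot x=f(x,w)+g(x)u$ on $\mathcal D=\prod_i\mathcal D^i$, with $\mathcal U=\prod_i\mathcal U^i$. The disturbance $w(t)\in\mathcal W$ is a measurable function of time, unknown to the agents. The model of [1] has a decoupled drift and no disturbance.

**Assumption 1.** Each $\mathcal D^i$ is open, each $\mathcal U^i$ is nonempty, compact and convex, $\mathcal W$ is nonempty and compact, and $f,g$ are continuous. The nominal inputs $u_r^i(t,x)\in\mathcal U^i$ are measurable in $t$ and continuous in $x$.

This assumption is in force from now on. We write the composition as

$$
h_g=\min\{h_1,\dots,h_M\},\qquad \mathcal C=\{h_g\ge0\},\qquad \mathcal C^+=\{h_g>0\}.
$$

Each *clause* $h_c:\mathcal D\to\mathbb R$ is locally Lipschitz and depends only on the agents in a set $S_c$. A clause may itself be any AND/OR/NOT composition of locally Lipschitz functions. Let

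$$
Z(x)=\operatorname{co}\{\zeta\in\partial h_c(x):h_c(x)=h_g(x)\}.
$$

Fix a continuous $\alpha:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Our feasibility condition at a state $x$ is

$$
\forall w\in\mathcal W\ \ \exists u\in\mathcal U:\quad\langle\zeta,f(x,w)+g(x)u\rangle\ge-\alpha(|h_g(x)|)\quad\forall\zeta\in Z(x). \tag{F}
$$

The input in (F) may depend, with no continuity, on the whole state and on the disturbance.

**Lemma 3.** In the setting of Section II-B, let $\epsilon>0$ be smaller than every offset $r$. There is $a>0$ such that (F) holds with $\alpha(s)=as$ at every state with $0<|h_g|\le\epsilon$ at which the composite QP is feasible.

*Proof.* The set $Z(x)$ lies in the convex hull of the sets $\partial e_j(x)$ with $e_j(x)=h_g(x)$. The QP constrains all these components. For a distance component, Lemma 2(a) gives $\langle\zeta,v\rangle\ge-\alpha_0(h_g)/(2d)$, where $d\ge r-\epsilon>0$. Finally, $|\alpha_0(s)/s|$ is bounded for $0<|s|\le\epsilon$. ∎

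The converse fails. For $\dot x=(1,0)$, $h_1=x_2$ and $h_2=x_2+x_1^2$, condition (F) holds everywhere. At $x_2=0$ and small $x_1<0$, however, $\dot h_2=2x_1$ violates the composite QP. It also violates every individual CBF inequality for $h_2$ with a locally Lipschitz rate.

### B. Feasibility Does Not Make the Composite QP Safe

**Proposition 1.** There is a system satisfying the assumptions of [1, Thm. 2] such that, for all $\epsilon_1$, $\epsilon_2$ and $\alpha_0$, the composite QP is feasible on $\mathcal C$, yet every closed-loop solution from some state in $\mathcal C^+$ leaves $\mathcal C$.

*Proof.* A cube of side $2$ has its center at $(0,0,z)$ and is rotated by $\theta$ about a horizontal axis parallel to an edge. The obstacle is the box $[-10,10]^2\times[-1,0]$. Let

$$
x=(z,\theta)\in(-1,4)\times(-\tfrac\pi4,\tfrac\pi4),\qquad\dot x=u\in[-5,5]^2,
$$

with $u_r=-x$, $Q=I$ and $h_g=d-1$. The choice $u=0$, $\dot\lambda=0$ is feasible on $\mathcal C$.

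Near $x^\circ=(2,0)$ we have $d=z-\cos\theta-|\sin\theta|$. For $\theta\ne0$, the vector $\lambda^*$ is supported on the top facet of the box and on the two facets at the lowest edge of the cube, and it is smooth in $x$. Its derivative along $u$ satisfies (3) with $\epsilon_2=0$ and gives $\dot{\mathcal L}=2d\langle\nabla d,u\rangle$. By Lemma 2, for every $\epsilon_2$ the constraints (2)–(3) are therefore equivalent to

$$
\langle\nabla d,u\rangle\ge-\alpha_0(h_g)/(2d).
$$

Let $x\to x^\circ$ with $\pm\theta>0$. Then $\nabla d\to(1,\mp1)$, the right-hand side tends to $0$, and $u_r\to(-2,0)$. The projection of $u_r$ onto this half-plane tends to $(-1,\mp1)$. This point is interior to $\mathcal U$, so the projection solves the QP.

Thus $\dot z\le-\frac12$ almost everywhere in a neighborhood of $x^\circ$, and every Filippov solution obeys this bound there. Start at $(2+\sigma,0)\in\mathcal C^+$ with $\sigma>0$ small. Speeds are bounded, so the solution stays in the neighborhood until time $4\sigma$. At that time $h_g\le z-2\le-\sigma$. ∎

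The cube rocks between two edges while it sinks. A related failure for a single selected gradient appears in [7, Example 1]. The QP of [4] also bounds $|\dot\lambda|$, which blocks Lemma 2(b), so the example makes no claim about that QP.

### C. Control Objective

A filter is *local* if $u^i$ is a function only of $u_r^i$, of $x^i$, and of the current states of the agents that share a clause with $i$.

**Problem 1.** Assuming only (F) near the boundary, find a local filter that preserves the exact safe set and leaves $u_r^i$ unchanged when the clauses of agent $i$ are away from zero.

## IV. Main Results

### A. Composing the Clauses as a Separable Barrier

For $r>0$, define

$$
Z_r(x)=\operatorname{co}\{\zeta\in\partial h_c(y):h_c(x)\le h_g(x)+r,\ y\in\mathcal D,\ \|y-x\|\le r\}+r\mathbb B .
$$

Upper semicontinuity gives, for $x\in\mathcal D$,

$$
x_k\to x,\quad r_k\to0,\quad\zeta_k\in Z_{r_k}(x_k)\quad\Longrightarrow\quad\operatorname{dist}(\zeta_k,Z(x))\to0. \tag{5}
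$$

We construct a soft minimum whose smoothing width shrinks near the boundary. Each clause sets its own width from its own value, which keeps the construction separable.

**Lemma 4.** Let $K\subset\mathcal D$ be compact, let $\epsilon\in(0,1]$, and let $\eta:(0,\epsilon]\to(0,\infty)$ be nondecreasing. There are nonnegative functions $B_c\in C^2(\{h_c>0\})$ and $P_c\in C^1(\mathcal D)$, depending only on the agents in $S_c$, with the following properties.

(a) $B_c=0$ where $h_c\ge4\epsilon$, and $P_c=0$ where $h_c\ge0$.

(b) There is a $C^1$ function $\psi$, defined near $\{x\in K:0<|h_g(x)|\le\epsilon\}$, such that on this set, with $\tau=|h_g(x)|$,

$$
|\psi(x)-h_g(x)|\le\eta(\tau),\qquad\nabla\psi(x)\in Z_{\eta(\tau)}(x).
$$

(c) Put $B=\sum_cB_c$ and $P=\sum_cP_c$. On the same set, $\nabla B=-\kappa\nabla\psi$ for some $\kappa(x)\ge1/\eta(\tau)$ if $h_g>0$. If $h_g<0$, then $\nabla P=-\kappa\nabla\psi$ for some $\kappa(x)>0$.

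*Proof.* **Step 1: construction.** Choose $r_0>0$ with $K+r_0\mathbb B\subset\mathcal D$. Let $L-1$ bound the Clarke gradients of all clauses on this set. Choose a continuous nondecreasing function $\beta$ on $(0,\infty)$ with

$$
0<\beta(\tau)\le\min\Big\{\frac{\tau}{16},\ \frac1{16M},\ r_0,\ \frac{\eta(\min\{\tau,\epsilon\})}{3+10ML}\Big\}.
$$

For instance, average the right-hand side over $[\tau/2,\tau]$. For $s>0$, put

$$
\rho(s)=\int_0^s\beta(\xi/2)^2\,d\xi,\qquad\varphi_+(s)=\exp\int_s^{2\epsilon}\frac{d\xi}{\rho(\xi)},\qquad\varphi_-(-s)=\frac1{\varphi_+(s)}.
$$

Since $\rho(s)\le s/256$, the functions $\varphi_+$ and $\varphi_-$ are decreasing bijections onto $(0,\infty)$, from the positive and negative half-lines respectively. Their slopes $\mu_\pm=-\varphi_\pm'$ satisfy

$$
\mu_\pm(s)=\frac{\varphi_\pm(s)}{\rho(|s|)},\qquad(\log\mu_\pm)'(s)=-\frac{1\pm\rho'(|s|)}{\rho(|s|)}\le-\frac1{2\rho(|s|)}. \tag{6}
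$$

In particular, $\mu_-(s)\to0$ as $s\uparrow0$. Extend $\varphi_-$ and $\mu_-$ by zero to $[0,\infty)$.

Apply Lemma 1 to $h_c$ on $\{h_c\ne0\}$, in the variables of $S_c$, with tolerance $\beta(|h_c|/2)\le|h_c|/32$. Call the result $\tilde h_c$, and set $\tilde h_c=0$ where $h_c=0$. It has the sign of $h_c$, and $\|\nabla\tilde h_c\|\le L$ on $K\cap\{h_c\ne0\}$.

Take a smooth $\chi$ that equals $1$ on $(-\infty,2\epsilon]$, vanishes on $[3\epsilon,\infty)$, and has $-2/\epsilon\le\chi'\le0$. Then $0\le-(\chi\varphi_\pm)'\le2\mu_\pm$. Define

$$
B_c=(\chi\varphi_+)(\tilde h_c),\qquad P_c=\varphi_-(\tilde h_c)=(\chi\varphi_-)(\tilde h_c).
$$

Property (a) holds, and $B_c$ is $C^2$. Near a zero $x_0$ of $h_c$, the gradient of $\tilde h_c$ is bounded on $\{h_c\ne0\}$, and $P_c\le|\tilde h_c|\mu_-(\tilde h_c)=o(\|x-x_0\|)$. Hence $P_c$ is $C^1$, with $\nabla P_c(x_0)=0$.

Finally, let $\psi=\varphi_+^{-1}(B)$ where $h_g>0$ and $B>0$, and let $\psi=\varphi_-^{-1}(P)$ where $h_g<0$.

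**Step 2: values.** Fix $x\in K$ with $s=h_g(x)$ and $\tau=|s|\in(0,\epsilon]$. Abbreviate $\beta=\beta(\tau)$. Let $(\varphi,\mu,V)$ be $(\varphi_+,\mu_+,B)$ if $s>0$, and $(\varphi_-,\mu_-,P)$ if $s<0$. Every $\xi\in[s-2\beta,s+2\beta]$ has the sign of $s$ and satisfies $|\xi|\le2\tau$. On this interval,

$$
\chi(\xi)=1,\qquad\rho'(|\xi|)\le\beta^2,\qquad\rho(|\xi|)\le2\beta^2. \tag{7}
$$

If $|h_c|\le2\tau$, then $|\tilde h_c-h_c|\le\beta$. Otherwise $h_c>2\tau$, and $\tilde h_c\ge\frac{31}{32}h_c>s+2\beta$. Therefore $m=\min_c\tilde h_c(x)$ satisfies $|m-s|\le\beta$. By (6) and (7),

$$
\varphi(m)\le V\le M\varphi(m)\le\exp\!\big(1/(2\beta)\big)\,\varphi(m)\le\varphi(m-\beta).
$$

So $m-\beta\le\psi\le m$, and $|\psi-s|\le2\beta\le\eta(\tau)$.

Differentiating $V=\varphi(\psi)$ gives (c) with $\kappa=\mu(\psi)$. Indeed, for $s>0$ we have $\varphi(\psi)\ge1$, so $\kappa\ge1/(2\beta^2)\ge1/\eta(\tau)$.

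**Step 3: gradients.** Put

$$
\pi_c=\frac{(\chi\varphi)(\tilde h_c)}{\varphi(\psi)},\qquad\omega_c=\frac{-(\chi\varphi)'(\tilde h_c)}{\mu(\psi)}.
$$

Then $\sum_c\pi_c=1$ and $\nabla\psi=\sum_c\omega_c\nabla\tilde h_c$, where terms with $\omega_c=0$ are omitted.

Call $c$ *dominant* if $\tilde h_c\le m+\beta$. If $c$ is not dominant, then (6), (7) and the monotonicity of $\varphi$ and $\mu$ give

$$
\pi_c\le\frac{\varphi(m+\beta)}{\varphi(m)}\le\exp\!\Big(-\frac1{2\beta}\Big)\le2\beta,\qquad
\omega_c\le\frac{2\mu(m+\beta)}{\mu(m)}\le2\exp\!\Big(-\frac1{4\beta}\Big)\le8\beta.
$$

If $c$ is dominant, Step 2 shows that $|h_c|\le2\tau$ and $h_c\le s+3\beta$. Hence $\nabla\tilde h_c\in Z_{3\beta}(x)$. Also $\omega_c/\pi_c=\rho(|\psi|)/\rho(|\tilde h_c|)$, so

$$
\Big|\log\frac{\omega_c}{\pi_c}\Big|\le\int_\psi^{\tilde h_c}\frac{\rho'(|\xi|)}{\rho(|\xi|)}\,d\xi\le\beta^2\log\frac1{\pi_c}.
$$

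Thus $\omega_c=\pi_c^{1+\vartheta}$ with $|\vartheta|\le\beta^2$. Since $\sqrt y\log(1/y)\le1$ on $(0,1]$, the mean value theorem gives $|\omega_c-\pi_c|\le\beta^2$.

The sum $\omega$ of the dominant weights therefore satisfies $|\omega-1|\le2M\beta<1$. The vector $\zeta=\sum_{c\text{ dominant}}(\omega_c/\omega)\nabla\tilde h_c$ lies in $Z_{3\beta}(x)$, and $\|\nabla\psi-\zeta\|\le10ML\beta$. Hence $\nabla\psi\in Z_{(3+10ML)\beta}(x)\subset Z_{\eta(\tau)}(x)$. ∎

### B. Safe Control Design Through Local Programs

Fix $Q_i\succ0$. Agent $i$ computes

$$
q^i=-g^i(x^i)^\top\!\!\sum_{c:\ i\in S_c,\ h_c(x)>0}\!\!\nabla_iB_c(x),\qquad
\mathcal U^i(x)=\operatorname*{argmin}_{v\in\mathcal U^i}\langle\nabla_iP(x),g^i(x^i)v\rangle,
$$

and applies

$$
u^i=\operatorname*{argmin}_{v\in\mathcal U^i(x)}\ \tfrac12\|v-u_r^i\|_{Q_i}^2-\langle q^i,v\rangle. \tag{8}
$$

This filter is local and always feasible. It evaluates neither $f$ nor $w$. It is measurable, being the limit as $k\to\infty$ of the minimizers over $\mathcal U^i$ with $k\langle\nabla_iP,g^iv\rangle$ added to the cost. On $\mathcal C^+$ we have $\mathcal U^i(x)=\mathcal U^i$, so $u^i$ is the $Q_i$-projection of $u_r^i+Q_i^{-1}q^i$ onto $\mathcal U^i$.

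Let $J(u)=\frac12\sum_i\|u^i-u_r^i\|_{Q_i}^2$, and let $\bar J$ be its maximum over all $u,u_r\in\mathcal U$. Define

$$
H(x,p)=\min_{w\in\mathcal W}\langle p,f(x,w)\rangle+\max_{u\in\mathcal U}\langle p,g(x)u\rangle .
$$

This function is continuous, and positively homogeneous in $p$. Condition (F) implies $H(x,\zeta)\ge-\alpha(|h_g(x)|)$ for all $\zeta\in Z(x)$.

Summing the optimality inequalities of (8) gives, on $\mathcal C^+$,

$$
J(u)+\dot B\le J(\bar u)+\langle\nabla B,f+g\bar u\rangle\qquad\forall\bar u\in\mathcal U. \tag{9}
$$

In particular,

$$
\dot B\le\bar J-H(x,-\nabla B). \tag{10}
$$

**Theorem 1.** Let Assumption 1 hold. Let $K\subset\mathcal D$ be compact, $\epsilon\in(0,1]$ and $\delta>0$. Let $I$ be either $(0,\epsilon]$ or $[-\epsilon,0)\cup(0,\epsilon]$, and suppose that (F) holds at every $x\in K$ with $h_g(x)\in I$. Then there is a local filter (8) with the following properties. Parts (b)–(d) hold for every disturbance and every closed-loop solution $x:[0,T]\to K$.

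(a) The filter is continuous in $x$ on $\mathcal C^+$, and locally Lipschitz there if $g$ and $u_r$ are. Moreover, $u^i=u_r^i$ whenever all clauses of agent $i$ are at least $4\epsilon$.

(b) If $h_g(x(t))\in I$ on $[t_0,t_1]$, then

$$
\int_{h_g(x(t_1))}^{h_g(x(t_0))}\frac{d\xi}{\alpha(|\xi|)}\le(1+\delta)(t_1-t_0)+\delta. \tag{11}
$$

(c) Suppose that Osgood's condition $\int_0^1d\xi/\alpha(\xi)=\infty$ holds. Then $x(0)\in\mathcal C^+$ implies $x(t)\in\mathcal C^+$ for all $t$.

(d) If, in addition, $I=[-\epsilon,0)\cup(0,\epsilon]$, then $x(0)\in\mathcal C$ implies $x(t)\in\mathcal C$ for all $t$.

If $\mathcal C$ lies in the interior of $K$, the conclusions of (c) and (d) hold for all solutions, and these solutions extend to $[0,\infty)$.

*Proof.* For $\tau\in(0,\epsilon]$, consider the compact set

$$
K_\tau=\{x\in K:h_g(x)\in I,\ |h_g(x)|\ge\tau\}.
$$

Call $r\in(0,\tau/2]$ *admissible* for $\tau$ if, for all $x\in K_\tau$, $\zeta\in Z_r(x)$ and $|s-h_g(x)|\le r$,

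$$
H(x,\zeta)-\bar Jr\ge-(1+\delta)\alpha(|s|),\qquad\Big|\int_{h_g(x)}^s\frac{d\xi}{\alpha(|\xi|)}\Big|\le\frac\delta2. \tag{12}
$$

All small $r$ are admissible. For the second inequality, this holds because $\alpha$ has a positive minimum on $[\tau/2,2\epsilon]$. If the first failed along a sequence $r_k\to0$, then (5) would give $x\in K_\tau$ and $\zeta\in Z(x)$ with $H(x,\zeta)\le-(1+\delta)\alpha(|h_g(x)|)$. This contradicts (F).

Admissibility is preserved when $r$ decreases or $\tau$ increases. Let $\eta(\tau)$ be half the supremum of the admissible $r$. Then $\eta$ is positive and nondecreasing, and $\eta(\tau)$ is admissible for $\tau$. Apply Lemma 4 with this $\eta$. Part (a) follows from the regularity of $B_c$, Lemma 4(a) and the Lipschitz continuity of projections.

For (b), note that $h_g$ has constant sign on $[t_0,t_1]$. If it is positive, then (10), Lemma 4 and (12) give, almost everywhere,

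$$
\dot\psi=-\frac{\dot B}{\kappa}\ge H(x,\nabla\psi)-\frac{\bar J}{\kappa}\ge-(1+\delta)\alpha(|\psi|).
$$

Suppose that it is negative. The map $x\mapsto\prod_i\mathcal U^i(x)$ has closed graph and compact convex values. So every Filippov velocity has the form $f+gu$ with $u^i\in\mathcal U^i(x)$ for all $i$. Such a $u$ minimizes $\langle\nabla P,gu\rangle$ over $\mathcal U$. Hence $\dot P\le-H(x,-\nabla P)$, and again

$$
\dot\psi\ge H(x,\nabla\psi)\ge-(1+\delta)\alpha(|\psi|).
$$

In both cases, divide by $\alpha(|\psi|)$ and integrate. By (12), replacing $\psi$ by $h_g$ at the two endpoints costs at most $\delta$. This proves (11).

For (c), suppose that $t^*$ is the first zero of $h_g(x(t))$. Fix $t_0<t^*$ close to $t^*$ and let $t_1\uparrow t^*$. The left side of (11) diverges, which is a contradiction.

For (d), suppose that $h_g(x(t))<0$ at some time, and let $t^*$ be the last zero before that time. Fix $t_1>t^*$ close to $t^*$ and let $t_0\downarrow t^*$. The left side of (11) again diverges.

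Finally, if $\mathcal C\subset\operatorname{int}K$, these solutions cannot reach the boundary of $K$. Their speeds are bounded, so they extend to all times. ∎

**Remark 1.** With $\delta=0$, inequality (11) is the integrated form of $\dot h_g\ge-\alpha(|h_g|)$. For $\alpha(s)=as$ and positive levels, it reads

$$
h_g(x(t_1))\ge h_g(x(t_0))\exp\big(-a\delta-a(1+\delta)(t_1-t_0)\big).
$$

By Lemma 3, the feasibility hypothesis of [1] gives (a)–(c) for small $\epsilon$. It also gives (d) if the composite QP is feasible on a neighborhood of $\mathcal C$. The offline choice of $\eta$ uses the model and a compactness argument. Section V avoids this step.

The theorem also applies when no barrier inequality is given.

**Corollary 1.** Let Assumption 1 hold, but let the clauses be merely continuous. Suppose that there is $k:\mathcal D\times\mathcal W\to\mathcal U$ such that the fields $F_w(x)=f(x,w)+g(x)k(x,w)$ are locally Lipschitz, uniformly in $w$, and each leaves $\mathcal C^+$ forward invariant. Then, for every compact $K\subset\mathcal D$, there is a local filter, continuous on $\mathcal C^+$, under which no solution in $K$ leaves $\mathcal C^+$, whatever the disturbance.

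*Proof.* Replace $h_c$ by $d_c(x)=\min\{1,\operatorname{dist}(x,\{h_c\le0\})\}$. This does not change $\mathcal C^+$. Since $\mathcal D$ is a product, $d_c$ depends only on the agents in $S_c$. Choose $\epsilon<1$ with $K+2\epsilon\mathbb B\subset\mathcal D$. Let $L>0$ be a Lipschitz constant of all the $F_w$ on this set.

Let $x\in K$ have $d=\min_cd_c(x)\in(0,\epsilon]$. By (1), $Z(x)$ is the convex hull of vectors $(x-y)/d$ with $y\notin\mathcal C^+$ and $\|x-y\|=d$. The open ball of radius $d$ about $x$ lies in $\mathcal C^+$. If $\langle x-y,F_w(y)\rangle<0$, the backward trajectory from $y$ would enter this ball, contradicting invariance. Therefore

$$
\langle x-y,F_w(x)\rangle\ge\langle x-y,F_w(y)\rangle-Ld^2\ge-Ld^2 .
$$

This is (F) with $\alpha(s)=Ls$, and Theorem 1(c) applies. ∎

### C. Sharpness

**Proposition 2.**

(a) *Condition (F) is necessary for min-type clauses.* Let the clauses be min-type near $x\in\mathcal C^+$. Suppose that there is $T>0$ with the following property. For every constant $w$ and every $\delta>0$, some measurable input produces a solution from $x$ that satisfies (11) for $t_0=0$ and all $t_1\le T$. Then (F) holds at $x$.

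(b) *Osgood's condition is necessary.* If $\int_0^1d\xi/\alpha(\xi)<\infty$, there is a system satisfying (F) everywhere for which no controller makes $\mathcal C^+$ or $\mathcal C$ invariant.

(c) *Continuity cannot be extended to the boundary.* There is a linear system with linear clauses and strictly feasible barrier inequalities for which no local filter that is continuous on $\mathcal C$ makes $\mathcal C^+$ invariant.

*Proof.* (a) Take $t_k\downarrow0$ and $\delta=t_k^2$. The corresponding solutions satisfy

$$
x_k(t_k)=x+t_k\big(f(x,w)+g(x)\bar u_k\big)+o(t_k),
$$

where $\bar u_k\in\mathcal U$ is the average input on $[0,t_k]$. Pass to a subsequence with $\bar u_k\to u$. Dividing (11) by $t_k$ and taking the limit gives $h_g'(x;f+gu)\ge-\alpha(h_g(x))$. The function $h_g$ is min-type, with $\partial h_g(x)=Z(x)$, so (1) yields (F).

(b) Take the unactuated system $\dot x=-\alpha(|x|)$ with $h_g(x)=x$. A solution from $x>0$ reaches zero in finite time and can be continued into $x<0$.

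(c) Let $N\ge4$ and $u_r=0$. Agent 1 is unactuated, with state $(p^1,b,l)$, where $|b|<2$, and with dynamics $\dot p^1=b$, $\dot b=0$, $\dot l=1$. The other agents obey $\dot p^i=u^i\in[-3,3]$. The clauses are $p^{i+1}-p^i$ for $1\le i<N$, and $p^1+l-p^N$. The centralized input $u^i=b+(i-1)/N$ increases every clause at rate $1/N$.

Consider a feedback that is continuous on $\mathcal C$ and preserves $\mathcal C^+$. At $p^1=\dots=p^N=l=0$, no clause can have a negative derivative, since nearby solutions would then leave $\mathcal C^+$. Hence $b\le u^3\le b+1$ there. Agent 3 shares no clause with agent 1, so a local filter gives the same $u^3$ for $b=1$ and $b=-1$. This is impossible. ∎

## V. Application to Marine MASs

We now construct the barriers explicitly for relative-pose constraints. In this section the filter is (8) on $\mathcal C^+$, with $P=0$.

### A. Encoding of Constraint Functions

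**Assumption 2.** The maps $g$ and $f(\cdot,w)$ are locally Lipschitz, uniformly in $w$. Each clause is a binary tree of minima and maxima of depth at most $\Delta$. Its leaves are

$$
e_j(x)=\min_{z\in\mathcal Z_j}\ell_j(x,z),
$$

where $\mathcal Z_j\subset\sqrt2\,\mathbb B$ is compact and convex. The function $\ell_j$ is $C^2$, is convex in $z$, and depends only on the agents of that clause.

The relative-pose constraints have this form.

**Range and state constraints:** take $\mathcal Z_j=\{0\}$ and use squared ranges.

**Field-of-view constraints:** let $p(x)$ be the target position in the sensor frame. For the cone $\|Ap+b\|\le c^\top p+c_0$, take $\ell_j=z^\top(Ap+b)+c^\top p+c_0$ and $\mathcal Z_j=\mathbb B$. The nonsmooth axis of the cone is allowed.

**Collision and line-of-sight constraints:** let the columns of $V^1(x)$ and $V^2(x)$ be the vertices of two bodies, given as $C^2$ functions of $x$. For $r>0$, take $\ell_j=\|V^1z^1-V^2z^2\|^2-r^2$ on a product of two simplices. The exact LOS segment between two positions $p^i,p^k$ is the case $V^1=[p^i\ \ p^k]$. No nonempty interior or vertex regularity is needed.

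For $\gamma>0$, define $h_c^\gamma$ by replacing the leaves and gates of $h_c$ with

$$
e_j^\gamma(x)=\min_{z\in\mathcal Z_j}\Big\{\ell_j(x,z)+\frac\gamma2\|z\|^2\Big\},
$$

$$
\min\nolimits_\gamma(y,y')=\min_{\theta\in[0,1]}\{\theta y+(1-\theta)y'-\gamma\theta(1-\theta)\},\qquad\max\nolimits_\gamma(y,y')=-\min\nolimits_\gamma(-y,-y').
$$

By strong convexity, the minimizers $z_j(x)$ and $\theta$ are unique and locally Lipschitz. By (1), $\nabla h_c^\gamma$ is therefore a locally Lipschitz convex combination of the vectors $\nabla_x\ell_j(x,z_j(x))$.

Each replacement changes a value by at most $\gamma$, and the gates are 1-Lipschitz in the maximum norm. A gate input with positive weight lies within $2\gamma$ of the gate output. Consequently, for every leaf with positive weight,

$$
|h_c^\gamma-h_c|\le(\Delta+1)\gamma,\qquad|e_j-h_c|\le(3\Delta+2)\gamma,\qquad\ell_j(x,z_j)\le e_j+\gamma. \tag{13}
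$$

Fix $\epsilon\in(0,1]$ and set

$$
s_k=2^{-k}\epsilon,\qquad\gamma_k=\frac{s_k^3}{12\Delta+8},\qquad B_c=\frac{\epsilon^2}{2}\sum_{k\ge1}\frac{(s_k-h_c^{\gamma_k})_+^2}{s_k^3}. \tag{14}
$$

The $k$th term vanishes unless $h_c<\frac54s_k$. So $B_c=0$ where $h_c\ge\epsilon$. Where $0<h_c<\epsilon$, at most $1+\log_2(\epsilon/h_c)$ terms are nonzero. In particular, $\nabla B_c$ is locally Lipschitz on $\{h_c>0\}$.

### B. Assumption Satisfaction and Safety

**Assumption 3.** For every compact $K\subset\mathcal D$ there are $a,\epsilon_1>0$ with the following property. For all $w$ and all $x\in K$ with $0<h_g(x)\le\epsilon_1$, some $u\in\mathcal U$ satisfies $\langle\zeta,f+gu\rangle\ge-a\,h_g(x)$ for all $\zeta\in\partial e_j(x)$ and all $j$ with $|e_j(x)|\le\epsilon_1$.

For constraints covered by Section II-B, this follows from feasibility of the composite QP on $\mathcal C$, by the proof of Lemma 3. On compact sets, squaring the distances only multiplies $h_g$ and the relevant components and gradients by factors bounded away from $0$ and $\infty$.

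For the kinematic vehicle model of [1], we have $f=0$ and $0\in\mathcal U$. Assumption 3 then holds with $u=0$, for every Boolean formula and every geometry above.

**Theorem 2.** Let Assumptions 1–3 hold and let $\epsilon\in(0,1]$ be arbitrary. Under the filter (8) with the barriers (14), no solution starting in $\mathcal C^+$ reaches $\{x\in\mathcal D:h_g(x)=0\}$ in finite time, whatever the disturbance. The filter does not depend on $f$, $\mathcal W$, $a$ or $\epsilon_1$.

*Proof.* Let $x\in\mathcal C^+$ and $h=h_g(x)$. Differentiating (14) gives a finite sum

$$
p:=-\nabla B(x)=\sum_m\omega_m\nabla_x\ell_j(x,z_m),\qquad m=(c,k,j),\quad\omega_m>0.
$$

For fixed $(c,k)$, the weights add up to $\epsilon^2s_k^{-3}(s_k-h_c^{\gamma_k})_+\le2s_k^{-2}$. By (13), every term satisfies

$$
s_k>h/2,\qquad-s_k\le e_j(x)\le\ell_j(x,z_m)\le e_j(x)+\gamma_k\le2s_k. \tag{15}
$$

Summing geometric series, we obtain

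$$
\Lambda:=\sum_m\omega_m\le\frac{11M}{h^2},\qquad\Gamma:=\sum_m\omega_m\gamma_k\le2M .
$$

If $h\le\epsilon/4$, choose $k$ with $2h\le s_k<4h$. For an active clause, $s_k-h_c^{\gamma_k}\ge s_k/4$. Thus

$$
B(x)\ge\frac{\epsilon^2}{128\,h}\qquad\text{whenever }h\le\epsilon/4. \tag{16}
$$

Now let $x$ range over a compact set $K\subset\mathcal D$, with $h$ sufficiently small. Take $a$ and $\epsilon_1$ for a compact neighborhood of $K$. On that neighborhood, let $L\ge1$ be a Lipschitz constant in $x$ of all $\ell_j$ and $\nabla_x\ell_j$. Below, $C$ denotes constants independent of $x$.

Assumption 3 concerns exact minimizers, whereas the $z_m$ are only approximate ones. We pass to a nearby state where all terms become exact at once, in the manner of Brøndsted and Rockafellar [23].

Freeze the weights, and put $G(y)=\sum_m\omega_me_j(y)$ and $R=h/(2L)$. For $\|y-x\|\le R$, (15) gives

$$
G(y)\le\sum_m\omega_m\ell_j(y,z_m)\le G(x)+\Gamma+\langle p,y-x\rangle+L\Lambda\|y-x\|^2 .
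$$

Let $A=L\Lambda+(\Gamma+1)/R^2$. The function $G(y)-\langle p,y-x\rangle-A\|y-x\|^2$ is at most $G(x)-1$ on the sphere $\|y-x\|=R$. It therefore has a maximizer $y$ inside the ball, and

$$
p':=p+2A(y-x)\in\partial G(y)\subset\sum_m\omega_m\partial e_j(y),\qquad\|p'-p\|\le2AR\le C/h.
$$

At $y$ we have $h/2\le h_g(y)\le3h/2\le\epsilon_1$. By (15), the terms with $s_k\le\epsilon_1/4$ satisfy $|e_j(y)|\le\epsilon_1$. The remaining terms have total weight at most $C$. Assumption 3 at $y$ gives

$$
H(y,p')\ge-\tfrac32ah\Lambda-C\ge-C/h.
$$

Since the dynamics are Lipschitz and $\|p\|\le C\Lambda$,

$$
H(x,p)\ge H(y,p')-C\|p'-p\|-C\|p\|R\ge-C/h.
$$

By (10) and (16), $\dot B\le CB$ at all states of $K\cap\mathcal C^+$ with small $h$.

Suppose that a solution first reaches $h_g=0$ in $\mathcal D$ at a finite time. Take $K$ to be its trace up to that time. Gronwall's inequality keeps $B$ bounded, which contradicts (16). ∎

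### C. Control Implementation

A feasibility margin gives a uniform clearance and a cost bound. Put

$$
\mathcal G_r(x)=\operatorname{co}\{\nabla_x\ell_j(x,z):z\in\mathcal Z_j,\ -r\le e_j(x)\le\ell_j(x,z)\le r\}.
$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\mathcal C$ be compact. Suppose that, for every $w$ and every $x$ with $h_g(x)=0$, some $u\in\mathcal U$ satisfies $\langle\zeta,f+gu\rangle>0$ for all $\zeta\in\mathcal G_0(x)$. Then there are $\sigma,c_1,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $h_g(x(0))\ge\epsilon$, the filter (8) with the barriers (14) has the following properties.

(a) $h_g(x(t))\ge c_1\epsilon$ for all $t\ge0$. For some $\delta_\epsilon>0$, this remains true if each agent evaluates (8) at its own state estimate, with error at most $\delta_\epsilon$, and with any nominal value in $\mathcal U^i$.

(b) Suppose that the states are exact, and let $a\ge0$. Let $\bar u(t)\in\mathcal U$ be any measurable input that satisfies $\langle\zeta,f+g\bar u\rangle\ge-a\,h_g$ for all $\zeta\in\mathcal G_\epsilon$, evaluated at $(x(t),w(t))$, whenever $h_g(x(t))<\epsilon$. Then, for all $T>0$,

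$$
\frac1T\int_0^TJ(u)\,dt\le\frac1T\int_0^TJ(\bar u)\,dt+\frac{a\bar J}{\sigma}\,\epsilon .
$$

*Proof.* We have $H(x,\zeta)>0$ whenever $h_g(x)=0$ and $\zeta\in\mathcal G_0(x)$. By compactness, there are $\sigma>0$ and $\epsilon_0\in(0,1]$ such that $H(x,\zeta)\ge\sigma$ whenever $0\le h_g(x)\le\epsilon_0$ and $\zeta\in\mathcal G_{\epsilon_0}(x)$.

Use the notation of the previous proof; (15) and (16) did not require Assumption 3. If $\Lambda>0$, then $h_g<\epsilon$, and (15) gives $p/\Lambda\in\mathcal G_\epsilon(x)$. Also $B\le\epsilon\Lambda$ by (14). Hence (10) yields

$$
\dot B\le\bar J-\sigma\Lambda\le\bar J-\sigma B/\epsilon. \tag{17}
$$

(a) Put $b=\epsilon(\bar J+1)/\sigma$. By (16), the set $\{x\in\mathcal C^+:B\le2b\}$ is compact. Using $\hat q^i$ in place of $q^i$ adds at most $\sum_i\operatorname{diam}(\mathcal U^i)\|\hat q^i-q^i\|$ to the right side of (17). On that compact set, this sum is at most $1$ when $\delta_\epsilon$ is small. Since $B(x(0))=0$, we get $B\le b$ for all time. By (16), we may take $c_1=\min\{1/4,\ \sigma/(128(\bar J+1))\}$.

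(b) By (9), $J(u)+\dot B\le J(\bar u)+a\epsilon\Lambda$. By (17), $\int_0^T\Lambda\,dt\le\bar JT/\sigma$. Integrate the first inequality, using $B(x(0))=0$ and $B\ge0$. ∎

**Remark 2.** Speeds are bounded on $\mathcal C$, so (a) covers asynchronous zero-order hold with sufficiently short periods and delays. In (b), $\bar u$ may be the optimal input of a centralized program that knows the disturbance. The comparison is made along the trajectory of the local filter, by the drift-plus-penalty argument of [15].

## VI. Conclusion

Feasibility of the composite QP of [1] does not make that QP safe. On compact regions, with compact convex input sets and an Osgood rate, a weaker pointwise condition nevertheless yields a safe local filter for arbitrary locally Lipschitz clauses. The filter keeps the exact constraint set and loses an arbitrarily small part of the decay bound. Under Assumptions 2 and 3, a safe filter can be written explicitly.

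Locality is relative to the clauses, so a disjunction over the whole team still requires sensing the poses that enter it. As in [1], the pose constraints are enforced at the kinematic level. Bounded-thrust dynamics and convergence to the goal are not addressed here.
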